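\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title[Diagonal and coercivity conditions on spheres]{Sharp Diagonal and Coercivity Conditions on Spheres for Weak Vector Equilibrium Problems in Reflexive Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
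We consider weak vector equilibrium problems on closed convex subsets of a reflexive Banach space, under the usual weak closedness and cone convexity assumptions and with diagonal values outside $-\inte C$. To obtain solutions from coercivity on a sphere, L\'aszl\'o also requires the diagonal values to lie in $-C$. We determine on which spheres these two conditions are needed. Let coercivity be imposed for the radii in a set $R$, and the stronger diagonal condition for the radii in a set $D$. In infinite dimensions all such problems are solvable if and only if $R$ is unbounded and $R\cup D$ contains a half-line. In finite dimensions the set $D$ plays no role. The main step is a counterexample that can be built for every norm. It also shows that, in every separable infinite dimensional reflexive space, the one-sphere existence theorem fails if the diagonal is allowed to be positive at a single point.
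\end{abstract}

\maketitle

\section{Introduction}

Ky Fan's minimax inequality \cite{Fan72} concerns a real bifunction $f$ on a compact convex set $K$, upper semicontinuous in its first variable and convex in its second. It yields a point $x_0\in K$ with $f(x_0,y)\ge0$ for all $y\in K$, and on the diagonal it asks only that $f(x,x)\ge 0$. This inequality remains sufficient on noncompact sets under the coercivity conditions of Br\'ezis, Nirenberg and Stampacchia \cite{BNS} and of Fan \cite{Fan84}, which are strict inequalities imposed at every point outside a compact set. The conditions of Blum and Oettli \cite{BO} and of Bianchi and Pini \cite{BP} include non-strict inequalities, and the former involves only the boundary of a set. These are used together with the equality $f(x,x)=0$.

The same distinction appears in the primal-dual model of L\'aszl\'o \cite{L}. Let $Z$ be a Hausdorff topological vector space ordered by a convex pointed cone $C$ with nonempty interior, and let $F:K\times K\times K\to Z$. The primal problem asks for $x_0\in K$ with
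\begin{equation}\label{P}
F(x_0,y,x_0)\notin-\inte C\quad\text{for all }y\in K,
\end{equation}
and the dual problem asks for $x_0\in K$ with
\begin{equation}\label{Du}
F(x_0,y,y)\notin-\inte C\quad\text{for all }y\in K.
\end{equation}
Under closedness and convexity assumptions, recalled in Section 2, problem \eqref{P} is solvable on compact convex sets as soon as $F(x,x,x)\notin-\inte C$ for all $x$. We call this the \emph{weak diagonal condition}.

When $K$ is a closed convex subset of a reflexive Banach space, two further conditions are used in \cite[Section 4]{L}. We state them for one radius $r>0$ at a time.
\begin{itemize}
\item[$(C_r)$] For every $x\in K$ with $\|x\|=r$ there is $y\in K$ with $\|y\|<r$ and $F(x,y,x)\in-C$.
\item[$(D_r)$] For every $x\in K$ with $\|x\|=r$ one has $F(x,x,x)\in-C\setminus-\inte C$.
\end{itemize}
Theorem 4.1 of \cite{L} assumes $(C_r)$ for all large $r$. Theorem 4.4 of \cite{L} assumes it for one $r$, where it is understood that the ball of radius $r$ meets $K$. Both theorems require the stronger diagonal condition on all of $K$. Theorem 4.3 of \cite{L} keeps the weak diagonal condition, but needs coercivity throughout a ball. L\'aszl\'o points out this trade-off, and it is natural to ask whether it is real. One cannot remove it by subtracting the diagonal from $F$, since this may destroy upper semicontinuity.

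We answer the question for all conditions imposed sphere by sphere. Assume $(C_r)$ for $r\in R$, $(D_r)$ for $r\in D$, and the weak diagonal condition everywhere. In an infinite dimensional reflexive space, these assumptions and those of Section 2 guarantee a solution on every closed convex set if and only if
\[
R\text{ is unbounded and }R\cup D\text{ contains a half-line}
\]
(Theorem \ref{main}). In finite dimensions the first requirement alone is necessary and sufficient. In particular, Theorem 4.1 of \cite{L} holds under the weak diagonal condition, but in infinite dimensions it fails once an unbounded sequence of spheres, however sparse, is exempted from both conditions. Theorems 3.9 and 4.4 of \cite{L} fail when their diagonal condition is relaxed to the weak one at a single point.

The existence results use familiar arguments, and the main contribution is the counterexample. For the unsolvable problem $f(x,y)=\la e,x-y\ra$ in a Hilbert space, coercivity fails only along a ray. We replace this ray by a weakly continuous curve along which the norm jumps over prescribed intervals. Removing an obstruction by moving it through infinitely many dimensions is an idea of Kakutani \cite{Ka} and Klee \cite{Kl}. Here it has to be done in the weak topology, in which balls are compact and Fan's inequality holds on each of them. For an arbitrary norm this requires a geometric lemma, which we prove by Ramsey theory.

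Section 2 collects the assumptions and the quoted results. Section 3 contains two existence theorems and an explicit example in $\ell_2$. In Section 4 we construct the general counterexample and prove the characterization. Section 5 draws the consequences for the dual and the perturbed problems.

\section{Preliminaries}

All spaces are real. Throughout, $Z\ne\{0\}$ and $C$ are as above, and $c\in\inte C$ is fixed. Then $\inte C+C=\inte C$. For $t\in\R$ we have $tc\in-C$ if and only if $t\le0$, and $tc\in-\inte C$ if and only if $t<0$. The closed ball of radius $r$ about the origin is denoted by $B_r$, and $]x,y]=\{x+t(y-x):0<t\le1\}$. For convex sets $K_0\subseteq K$ we put
\[
\core_KK_0=\{x\in K_0:\ K_0\,\cap\,]x,y]\neq\emptyset\text{ for all }y\in K\}.
\]

Let $K$ be a nonempty convex subset of a Hausdorff topological vector space $X$. Our basic assumptions on $F:K\times K\times K\to Z$ are the following.
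\begin{itemize}
\item[(H1)] For each $y\in K$, the set $\{x\in K:F(x,y,x)\notin-\inte C\}$ is closed in $K$.
\item[(H2)] For each $x\in K$, the map $g=F(x,\cdot,x)$ is $C$-convex, that is,
$tg(y)+(1-t)g(y')-g(ty+(1-t)y')\in C$ for $y,y'\in K$ and $t\in[0,1]$.
\item[(H3)] $F(x,x,x)\notin-\inte C$ for each $x\in K$.
\end{itemize}
In a reflexive Banach space, (H1) always refers to the weak topology. The next result follows from Fan's intersection lemma \cite{Fan61}.

\begin{lemma}[{\cite[Theorem 3.7]{L}}]\label{compact}
If $K$ is compact and {\rm(H1)--(H3)} hold, then \eqref{P} has a solution.
\end{lemma}

We write $T(x)=\{y\in K:F(x,y,x)\in-\inte C\}$, so that $x$ solves \eqref{P} exactly when $T(x)=\emptyset$. By (H2), the set $T(x)$ is convex, and
\begin{equation}\label{seg}
F(x,y_0,x)\in-C,\quad y_1\in T(x)\quad\Longrightarrow\quad ]y_0,y_1]\subseteq T(x).
\end{equation}

\begin{remark}\label{scalar}
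Our counterexamples have the form $F(x,y,z)=f(x,y)c$, where $f$ is real valued, upper semicontinuous in $x$, convex in $y$ and nonnegative on the diagonal. Such an $F$ satisfies (H1)--(H3). It also satisfies each of the semicontinuity conditions (a), (b), (c) of \cite[Lemma 3.5]{L}; for (c) take $z_\alpha=\max\{f(x_\alpha,y),f(x,y)\}c$. Both \eqref{P} and \eqref{Du} then say that $f(x_0,y)\ge0$ for all $y\in K$.
\end{remark}

We need the following classical facts on bases, due to Mazur and James; see \cite{LT}, the proof of Theorem 1.a.5 and Theorem 1.b.5.

\begin{lemma}\label{basis}
Every infinite dimensional reflexive Banach space has a closed subspace $Y$ with a normalized Schauder basis $(v_k)$ whose partial sum projections satisfy $\|P_k\|\to1$. This basis is shrinking and boundedly complete. In particular:
\begin{itemize}
\item[(a)] a bounded sequence $(z_i)$ in $Y$ is weakly null if, for each $k$, one has $P_kz_i=0$ for all large $i$;
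\item[(b)] for $m_1<m_2<\cdots$, the sums $v_{m_1}+\dots+v_{m_l}$, $l\in\N$, are unbounded.
\end{itemize}
\end{lemma}

The last tool is Galvin's theorem, which is the case of open sets in \cite{GP}. Its use in Banach space theory is surveyed in \cite{Od}.

\begin{lemma}[Galvin]\label{galvin}
Let $\mathcal F$ be a family of finite subsets of $\N$. Every infinite $N\subseteq\N$ has an infinite subset $N'$ such that either $N'$ contains no member of $\mathcal F$, or every infinite subset of $N'$ has an initial segment in $\mathcal F$.
\end{lemma}

\section{Solution existence under the weak diagonal condition}

We begin with the coercivity condition of \cite[Theorem 3.9]{L}, which goes back to \cite{BO,Kaz}. The weak diagonal condition suffices there if the points supplied by coercivity span a finite dimensional space. The proof is an inwardness argument in the spirit of \cite{HB}.

\begin{theorem}\label{finite}
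Let $K$ be a nonempty convex subset of a Hausdorff topological vector space $X$, and let $F$ satisfy {\rm(H1)--(H3)}. Assume that there are a nonempty compact convex set $K_0\subseteq K$ and a finite dimensional subspace $E_0\subseteq X$ such that for each $x\in K_0\setminus\core_KK_0$ some $y_0\in E_0\cap\core_KK_0$ satisfies $F(x,y_0,x)\in-C$.

Then \eqref{P} has a solution in $K_0$.
\end{theorem}

\begin{proof}
Suppose that $T(x)\neq\emptyset$ for all $x\in K_0$. By (H1) and compactness, some finite set meets every $T(x)$, $x\in K_0$. The hypothesis implies that $\core_KK_0\ne\emptyset$. Let $E$ be a finite dimensional subspace that contains this finite set, $E_0$, and a point of $\core_KK_0$. Then $Q=K_0\cap E$ is nonempty, compact and convex, and $K\cap E$ lies in the affine hull of $Q$. Fix $p$ in the relative interior $\ri Q$.

Let $x\in Q$ and $y_1\in T(x)\cap E$. We first find $y\in T(x)\cap E$ with $Q\,\cap\,]x,y]\ne\emptyset$. If $x\in\core_KK_0$, take $y=y_1$. Otherwise let $y_0$ be given by the hypothesis, take $y\in K_0\,\cap\,]y_0,y_1]$, and use \eqref{seg}.

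By (H2), the point $y_x=(1-\varepsilon)y+\varepsilon p$ belongs to $T(x)$ for a small $\varepsilon>0$. For a small $t_x>0$, the point $x+t_x(y_x-x)$ is a convex combination of points of $Q$ with positive weight on $p$, so it lies in $\ri Q$. Hence all $x'$ in a neighbourhood of $x$ in $Q$ satisfy
\[
y_x\in T(x')\quad\text{and}\quad x'+t_x(y_x-x')\in Q.
\]
A finite partition of unity now gives a continuous map $s:Q\to E$ and a number $t>0$ such that $s(x)\in T(x)$ and $x+t(s(x)-x)\in Q$ for all $x\in Q$. By Brouwer's theorem, $x=s(x)\in T(x)$ for some $x$. This contradicts (H3).
\end{proof}

The subspace $E_0$ cannot be omitted, even for a bifunction on a Hilbert space that is weakly continuous in $x$ and affine in $y$.

\begin{example}\label{hilbert}
Let $K=X=\ell_2$, with orthonormal basis $e=e_0,e_1,e_2,\dots$. The function
\[
d(x)=\sum_{k\ge0}2^{-k}\min\{1,|\la x-e,e_k\ra|\}
\]
is weakly continuous and vanishes only at $e$. For integers $k\ge1$ and $s\in[0,1]$ let
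$u(k+s)=\cos(\pi s/2)e_k+\sin(\pi s/2)e_{k+1}$. Put $v(e)=0$, and $v(x)=u(1+2/d(x))$ for $x\ne e$. Then
\begin{equation}\label{shift}
x\neq e+v(x)\quad\text{for }x\ne e.
\end{equation}
Indeed, if $x=e+v(x)$ and $1+2/d(x)=k+s$, then $d(x)<2^{1-k}$, which gives the contradiction $k+s>1+2^k$. With $\theta(x)=1+|1-\la e,x\ra|$, define
\begin{gather*}
w(x)=e+\frac{\theta(x)}{\max\{\theta(x),\la v(x),x\ra\}}\,v(x),\qquad
b(x)=\max\{\la w(x),x\ra,\,2-d(x)\},\\
f(x,y)=b(x)-\la w(x),y\ra .
\end{gather*}

Each $x\ne e$ has a weak neighbourhood on which $v$ is continuous and has finite dimensional range. Hence $f(\cdot,y)$ is weakly continuous at $x$. As $x\to e$ weakly, $w(x)\to e$ weakly, and $b(x)\to2=b(e)$ because
$2-d(x)\le b(x)\le\la e,x\ra+\theta(x)$. So $f(\cdot,y)$ is weakly continuous on $X$. Clearly $f(x,x)\ge0$.

Let $\|x\|=\sqrt2$. Since $\|e+v(x)\|=\sqrt2$, relation \eqref{shift} gives $\la e+v(x),x\ra<2$. Hence $\la v(x),x\ra<\theta(x)$, so that $w(x)=e+v(x)$ and $b(x)<2$. Therefore $f(x,\lambda w(x))=b(x)-2\lambda<0$ for $\lambda<1$ close to $1$, and $(C_{\sqrt2})$ holds. Nevertheless there is no solution, because $f(x,se)=b(x)-s$ for all $x\in X$ and $s\in\R$.
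\end{example}

In infinite dimensions the weak diagonal condition does suffice when some information is available on every large sphere. Note that $y=x$ is allowed in (i) below.

\begin{theorem}\label{positive}
Let $K$ be a nonempty closed convex subset of a reflexive Banach space, and let $F$ satisfy {\rm(H1)--(H3)}. Assume that
\begin{itemize}
\item[(i)] there is $r_0>0$ such that for each $x\in K$ with $\|x\|>r_0$ some $y\in K$ satisfies $\|y\|\le\|x\|$ and $F(x,y,x)\in-C$;
\item[(ii)] $(C_r)$ holds for an unbounded set of radii $r$.
\end{itemize}
Then \eqref{P} has a solution.
\end{theorem}

\begin{proof}
Suppose that there is no solution. Choose $r_0<r_1<r_2<\cdots$, tending to infinity, such that $K\cap B_{r_1}\neq\emptyset$ and $(C_{r_n})$ holds for $n\ge1$. By Lemma \ref{compact} and (H1), the sets
\[
W_n=\{x\in K\cap B_{r_n}:T(x)\cap B_{r_n}=\emptyset\}
\]
are nonempty and weakly compact. If $x\in W_n$ and $\|x\|>r_0$, then (i) or $(C_{r_n})$ gives $y_0\in K$ with $\|y_0\|<r_n$ and $F(x,y_0,x)\in-C$. Since $T(x)\neq\emptyset$, \eqref{seg} shows that $T(x)$ meets $B_{r_n}$, which is false. Thus $W_n\subseteq B_{r_0}$ for all $n$, and so $W_{n+1}\subseteq W_n$. A common point of these sets solves \eqref{P}, a contradiction.
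\end{proof}

\section{The case of infinite dimensional reflexive Banach spaces}

We now show that Theorem \ref{positive} cannot be improved by exempting spheres. The construction needs a weakly null path on the unit sphere along which a small multiple of a fixed vector increases the norm by a definite amount. In $\ell_2$ the vector $e$ and the path $u$ of Example \ref{hilbert} will do. For a general norm the vector has to be chosen with care, as $e=(1,0)$ in $\R\oplus_\infty\ell_2$ shows.

\begin{lemma}\label{path}
Let $X$ be an infinite dimensional reflexive Banach space. There are $e\in X$ and $\ph\in X^*$ with $\|e\|=\|\ph\|=\ph(e)=1$ and the following property. For every $\rho>0$ there are $\delta>0$ and a norm continuous map $u:[0,\infty[\,\to\ker\ph$ such that $\|u(t)\|=1$ for all $t$, $u(t)\to0$ weakly as $t\to\infty$, and
\[
\|se+u(t)\|\ge1+\delta\quad\text{for all }s\ge\rho,\ t\ge0.
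\]
\end{lemma}

\begin{proof}
Take $Y$, $(v_k)$ and $(P_k)$ from Lemma \ref{basis}. For a finite set $A\subseteq\N$ write $v_A=\sum_{k\in A}v_k$. Let $\G$ be the set of all $x\in Y$ for which there is a norm continuous map $u:[0,\infty[\,\to Y\cap B_1$, tending weakly to $0$, with $\liminf_{t\to\infty}\|x+u(t)\|>1$. This set is open in $Y$ and symmetric. The first three steps show that it is dense.

\smallskip
\emph{Step 1. Let $x\in Y$, $0<\lambda<\mu$ and $x/\lambda\notin\G$. Every infinite $N\subseteq\N$ has an infinite subset $N'$ such that, for $n\in N'$ and finite nonempty $A\subseteq N'$ with $n<\min A$,}
\begin{equation}\label{ramsey}
\max\{\|v_A\|,\|v_n+v_A\|\}\le\lambda\quad\Longrightarrow\quad\min_{0\le t\le1}\|x+tv_n+v_A\|<\mu .
\end{equation}

Apply Lemma \ref{galvin} to the family $\mathcal F$ of the sets $\{n\}\cup A$, with $A\ne\emptyset$ and $n<\min A$, that violate \eqref{ramsey}. We must exclude the second alternative. Suppose that it holds for $N'=\{n_1<n_2<\cdots\}$. Then for each $i$ there is a nonempty initial segment $A_i$ of $\{n_{i+1},n_{i+2},\dots\}$ with $\{n_i\}\cup A_i\in\mathcal F$. Put $p_i=v_{n_i}+v_{A_i}$ and $q_i=v_{A_i}$. The polygonal path through $p_1,q_1,p_2,q_2,\dots$ lies in $B_\lambda$ and tends weakly to $0$, by Lemma \ref{basis}(a).

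For $z\in[p_i,q_i]$ we have $\|x+z\|\ge\mu$. Now let $z\in[q_i,p_{i+1}]$. The sets $A_i$ and $\{n_{i+1}\}\cup A_{i+1}$ are initial segments of the same sequence. If $k$ is the largest element of the shorter one, then $P_kz$ equals $q_i$ or $p_{i+1}$. Hence
\[
\|P_k\|\,\|x+z\|\ge\|P_kx+P_kz\|\ge\mu-\|x-P_kx\|.
\]
Since $k\ge n_{i+1}\to\infty$, the lower limit of $\|x+z\|$ along the path is at least $\mu$. Dividing by $\lambda$ gives $x/\lambda\in\G$, a contradiction.

\smallskip
In Steps 2 and 3 we suppose that $\G$ misses the closed ball of $Y$ with centre $x_0$ and radius $\varepsilon>0$. Put $L=\max\{2,2/\varepsilon\}$ and, for finite nonempty $J,A\subseteq\N$,
\[
\nu(J,A)=\max\Big\{L,\ \|v_A\|,\ \max_{n\in J}\|v_n+v_A\|\Big\}.
\]

\emph{Step 2. Let $S\subseteq Y\cap B_2$ be finite, let $\eta>0$, and let $N\subseteq\N$ be infinite. There are a finite nonempty $J\subseteq N$ and an infinite $N'\subseteq N$ such that, for $x\in S$ and finite nonempty $A\subseteq N'$,}
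\begin{equation}\label{absorb}
\nu(J,A)\le L+1\quad\Longrightarrow\quad\|x+v_A\|\le\nu(J,A)+3\eta .
\end{equation}

Choose a finite set $I\subseteq[L,L+1]$ that meets $[\nu,\nu+\eta]$ for every $\nu\in[L,L+1]$. For $x\in S$ and $\lambda\in I$, the two vectors $(x\pm\lambda x_0)/\lambda$ lie outside $\G$, by symmetry. Finitely many applications of Step 1 give an infinite $N''\subseteq N$ on which \eqref{ramsey} holds for each of the vectors $x\pm\lambda x_0$, with the parameters $\lambda$ and $\mu=\lambda+\eta$. Since $(v_n)$ is weakly null, there is a finite $J\subseteq N''$ such that a convex combination of the $v_n$, $n\in J$, has norm less than $\eta$. Let $N'=\{n\in N'':n>\max J\}$.

Let $x\in S$ and $A\subseteq N'$ with $\nu(J,A)\le L+1$. Choose $\lambda\in I$ with $\nu(J,A)\le\lambda\le\nu(J,A)+\eta$. Let $x'$ be one of $x\pm\lambda x_0$, and let $\psi$ be a functional of norm one with $\psi(x'+v_A)=\|x'+v_A\|$. Some $n\in J$ satisfies $\psi(v_n)>-\eta$. By \eqref{ramsey} there is $t\in[0,1]$ with
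\[
\|x'+v_A\|-\eta\le\psi(x'+tv_n+v_A)<\lambda+\eta .
\]
Averaging over the two signs gives $\|x+v_A\|\le\lambda+2\eta$, and \eqref{absorb} follows.

\smallskip
\emph{Step 3. The set $\G$ is dense in $Y$.}

Start with $J_1=\{1\}$ and $N_1=\{2,3,\dots\}$. Given $J_j$ and $N_j$, put $m_j=\min N_j$. Obtain $J_{j+1}$ and $N_{j+1}$ from Step 2, applied to
\[
S=\{v_{m_j}\}\cup\{v_n+v_{m_j}:n\in J_j\},\qquad \eta=2^{-j}/3,\qquad N=N_j\setminus\{m_j\}.
\]
Then $m_1<m_2<\cdots$. Fix $l$, and let $\nu_j=\nu(J_j,\{m_j,\dots,m_l\})$ for $j\le l$. We have $\nu_l=L$. If $j<l$ and $\nu_{j+1}\le L+1$, then \eqref{absorb} with $A=\{m_{j+1},\dots,m_l\}\subseteq N_{j+1}$ gives $\nu_j\le\nu_{j+1}+2^{-j}$. By downward induction, $\nu_j\le L+\sum_{i=j}^{l-1}2^{-i}\le L+1$ for all $j\le l$. Thus $\|v_{m_1}+\dots+v_{m_l}\|\le L+1$ for every $l$, contrary to Lemma \ref{basis}(b).

\smallskip
\emph{Step 4. The choice of $e$ and $u$.}

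By convexity of the norm,
\begin{equation}\label{mono}
\|z\|\le1\le\|x+z\|,\quad s\ge1\quad\Longrightarrow\quad\|sx+z\|\ge\|x+z\|.
\end{equation}
By Baire's theorem, $\bigcap_{n\ge1}n\G$ contains a nonzero vector. Let $e$ be its normalization. By \eqref{mono}, every positive multiple of $e$ lies in $\G$. Choose $\ph\in X^*$ with $\|\ph\|=\ph(e)=1$.

We may assume that $\rho\le1$. Let $u_0$ be a path witnessing $\frac\rho2e\in\G$, and put $u_1=(u_0-\ph(u_0)e)/(1+|\ph(u_0)|)$. Then $u_1$ takes values in $B_1\cap\ker\ph$, and $\|u_1(t)-u_0(t)\|\to0$. After discarding an initial interval, we have $\|\frac\rho2e+u_1(t)\|\ge1+\delta$ for some $\delta>0$ and all $t$. In particular $\|u_1(t)\|\ge\frac12$. Let $u=u_1/\|u_1\|$. For $s\ge\rho$, \eqref{mono} gives
\[
\|se+u(t)\|\ge\big\|\,s\|u_1(t)\|e+u_1(t)\big\|\ge1+\delta .\qedhere
\]
\end{proof}

We can now build the counterexample. It uses exact penalization (see \cite[Proposition 2.4.3]{Cl}) to confine the points where coercivity may fail to a surface, on which they can be controlled directly.

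\begin{theorem}\label{counter}
Let $X$ be a separable infinite dimensional reflexive Banach space, and let $e,\ph$ be as in Lemma \ref{path}. Let
$0<a_1<b_1\le a_2<b_2\le\cdots$
be the endpoints of finitely or infinitely many bounded intervals, with $a_n\to\infty$ in the second case. Then there is $f:X\times X\to\R$ such that
\begin{itemize}
\item[(i)] $f(\cdot,y)$ is weakly upper semicontinuous on $X$ for each $y$;
\item[(ii)] $f(x,\cdot)$ is convex and Lipschitz for each $x$;
\item[(iii)] $f(x,x)>0$ at the points $x=a_ne$, and $f(x,x)=0$ at all other points;
\item[(iv)] if $\|x\|\in\bigcup_n\,]a_n,b_n[$, then $f(x,y)<0$ for some $y$ with $\|y\|<\|x\|$; if moreover $\ph(x)\ge a_1$, then $y$ can be chosen with $\ph(y)\ge a_1$;
\item[(v)] $\sup_{s\in\R}\,(f(x,se)+s)<\infty$ for each $x$.
\end{itemize}
In particular, no $x\in X$ satisfies $f(x,se)\ge0$ for all $s\ge a_1$.
\end{theorem}

\begin{proof}
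Topological notions in $X$ refer to the weak topology unless the norm is mentioned. Let $\delta_n$ and $u^n$ be given by Lemma \ref{path} for $\rho=a_n/(2b_n)$. Put $\kappa_n=2+1/\delta_n$, and
\[
u_\alpha=u^n\big(1/(\alpha-a_n)\big)\quad\text{for }\alpha\in\,]a_n,b_n].
\]
Thus $u_\alpha\to0$ as $\alpha\downarrow a_n$. Since $\ph(u_\alpha)=0$ and $\|u_\alpha\|=1$,
\begin{equation}\label{coord}
|s|\le\|se+tu_\alpha\|,\qquad|t|\le2\|se+tu_\alpha\|\qquad(s,t\in\R).
\end{equation}
Fix a continuous function $\Lambda:\R\to[2,\infty[$ with $\Lambda\ge2\kappa_n+2$ on $[a_n,b_n]$, and an increasing sequence of numbers $\Gamma_n>b_n\max_{[a_n,b_n]}\Lambda$.

\smallskip
\emph{Step 1. A family of sublinear functions.}

For $\alpha\in\R$ let
\[
h_\alpha(y)=\inf_{s\in\R}\big\{\Lambda(\alpha)\|y-se\|-s\big\}.
\]
For $\alpha\in\,]a_n,b_n]$ and $\theta\in[0,1]$ let $k=k(\alpha,\theta)=(1-\theta)\Lambda(\alpha)-\theta\kappa_n$ and
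\[
h_{\alpha,\theta}(y)=\inf_{s\in\R,\ t\ge0}\big\{\Lambda(\alpha)\|y-se-tu_\alpha\|-s+kt\big\}.
\]
Both have the form $h(y)=\inf_z\{\Lambda(\alpha)\|y-z\|+\ell(z)\}$, where $z$ runs over a line or a half-plane and $\ell$ is linear. By \eqref{coord}, on this line or half-plane,
\begin{equation}\label{ell}
\ell(z)\ge-(\Lambda(\alpha)-1)\|z\| .
\end{equation}
So the infima are attained, and the functions are sublinear and $\Lambda(\alpha)$-Lipschitz. The triangle inequality and $\|\ph\|=1$ give
\begin{equation}\label{order}
h_{\alpha,1}\le h_{\alpha,\theta}\le h_{\alpha,0}=h_\alpha,\qquad h_\alpha\ge-\ph,\qquad h_\alpha(se)=-s .
\end{equation}

For fixed $y$, the values $h_\alpha(y)$ and $h_{\alpha,\theta}(y)$ are upper semicontinuous in the parameters, on $\R$ and on $]a_n,b_n]\times[0,1]$ respectively, as infima of continuous functions. We claim that $(\alpha,\theta,x)\mapsto h_{\alpha,\theta}(x)$ is lower semicontinuous on $]a_n,b_n]\times[0,1]\times X$. A functional $w\in X^*$ satisfies $w\le h_{\alpha,\theta}$ if and only if
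\begin{equation}\label{minor}
w(e)=-1,\qquad\|w\|\le\Lambda(\alpha),\qquad w(u_\alpha)\le k(\alpha,\theta).
\end{equation}
Given $(\alpha,\theta,x)$, the Hahn--Banach theorem provides such a functional $w_0$ with $w_0(x)=h_{\alpha,\theta}(x)$. Let $w_1$ be a norm preserving extension of $se+tu_\alpha\mapsto-s-(\kappa_n+\frac14)t$. By \eqref{coord}, it satisfies \eqref{minor} with both inequalities strict. The same is true of $w=(1-\varepsilon)w_0+\varepsilon w_1$ for $0<\varepsilon<1$. Hence $w\le h_{\alpha',\theta'}$ for all $(\alpha',\theta')$ near $(\alpha,\theta)$. Letting $\varepsilon\to0$ proves the claim. The same argument with $w_1=-\ph$ shows that $(\alpha,x)\mapsto h_\alpha(x)$ is lower semicontinuous on $\R\times X$.

\smallskip
\emph{Step 2. The choice of $\theta$.}

Define
\begin{gather*}
S_n=\{x:a_n<\ph(x)<b_n\},\qquad \Pi_n=\{\alpha e+tu_\alpha:a_n<\alpha\le b_n,\ t\ge0\},\\
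\Sigma_n=\{x\in\Pi_n:\|x\|<b_n\},\qquad M_n=\{a_ne\}\cup\{x\in\Pi_n:\|x\|=b_n\}.
\end{gather*}
Consider a net $x_i=\alpha_ie+t_iu_{\alpha_i}$ in $\Pi_n$ that converges to $x$. Then $\alpha_i\to\alpha=\ph(x)$. If $\alpha>a_n$, then $u_{\alpha_i}\to u_\alpha$ in norm. Testing with a functional that does not vanish at $u_\alpha$ shows that $(t_i)$ converges, so $x\in\Pi_n$ and $x_i\to x$ in norm. If $\alpha=a_n$ and the net is bounded, then $x=a_ne$ by \eqref{coord}.

It follows that $M_n$ and $M_n\cup\Sigma_n$ are closed, and that $Q_n=\{x\in\Pi_n\cap S_n:\|x\|\ge b_n\}$ is closed in $S_n$. By Step 1, the set
\[
O_n=\{x\in S_n\setminus Q_n:\ h_{\ph(x),1}(x)>-\Gamma_n\}
\]
is open. It is disjoint from $M_n$, and it contains $\Sigma_n$ by the choice of $\Gamma_n$.

The space $X\setminus M_n$ is regular. It is also Lindel\"of, because its finer norm topology is separable and metrizable. So it is normal, and $\Sigma_n$ is closed in it. By Urysohn's lemma there is a continuous $\chi_n:X\setminus M_n\to[0,1]$, equal to $1$ on $\Sigma_n$, whose closed support in $X\setminus M_n$ lies in $O_n$. Put
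\[
\Theta_n(x)=\{\chi_n(x)\}\ \text{ for }x\notin M_n,\qquad\Theta_n(x)=[0,1]\ \text{ for }x\in M_n .
\]
The graph of $\Theta_n$ is closed in $X\times[0,1]$.

\smallskip
\emph{Step 3. The bifunction.}

Writing $\alpha=\ph(x)$, set $g_0(x,y)=h_\alpha(y)-h_\alpha(x)$ and
\[
g(x,y)=
\begin{cases}
\displaystyle\max_{\theta\in\Theta_n(x)}\big(h_{\alpha,\theta}(y)-h_{\alpha,\theta}(x)\big)&\text{if }\alpha\in\,]a_n,b_n],\\[1mm]
g_0(x,y)&\text{if }\alpha\notin\bigcup_n\,]a_n,b_n].
\end{cases}
\]
The maximum exists by Step 1. Finally, let
\[
f(a_ne,y)=h_{a_n}(y)+\Gamma_n,\qquad f(x,y)=g(x,y)\ \text{ for all other }x.
\]
Properties (ii), (iii) and (v) follow at once from \eqref{order} and $\Gamma_n>a_n$.

\smallskip
\emph{Step 4. Proof of {\rm(i)}.}

Let $\alpha=\ph(x)\in\,]a_n,b_n]$ and $\theta\in\Theta_n(x)$. Then $h_{\alpha,\theta}(x)\ge-\Gamma_n$. For $x\in M_n$ this follows from the Lipschitz bound, and for $x\in O_n$ from \eqref{order}. In the remaining case $\theta=0$, and $h_\alpha(x)\ge-\alpha\ge-b_n$. Using \eqref{order} and the monotonicity of $(\Gamma_n)$, we obtain
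\[
f(x,y)\le h_{\ph(x)}(y)+\Gamma_n\quad\text{whenever }\ph(x)<b_n .
\]
The right side is upper semicontinuous in $x$, and equality holds at $a_ne$. So $f(\cdot,y)$ is upper semicontinuous at $a_ne$.

The points $a_ne$ form a closed set. It remains to show that $\limsup g(x_i,y)\le g(x,y)$ for a net $x_i\to x$, where $x$ is none of these points. By Step 1, $g_0(\cdot,y)$ is upper semicontinuous. Moreover,
\begin{equation}\label{gg}
g_0(x,y)\le g(x,y)\quad\text{for }x\notin\textstyle\bigcup_nS_n,
\end{equation}
because $0\in\Theta_n(x)$ when $\ph(x)=b_n$. After passing to a subnet, one of three cases occurs.

If no $\ph(x_i)$ lies in $\bigcup_n\,]a_n,b_n]$, then $g(x_i,y)=g_0(x_i,y)$ and $x\notin\bigcup_nS_n$, so \eqref{gg} applies.

If all $\ph(x_i)$ lie in one interval $]a_n,b_n]$ and $\ph(x)>a_n$, the assertion follows from Step 1, the compactness of $[0,1]$ and the closed graph of $\Theta_n$.

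If all $\ph(x_i)$ lie in $]a_n,b_n]$ and $\ph(x)=a_n$, then $x\notin M_n\cup O_n$. Hence $\Theta_n=\{0\}$ near $x$. Eventually $g(x_i,y)=g_0(x_i,y)$, and \eqref{gg} applies again.

\smallskip
\emph{Step 5. Proof of {\rm(iv)}.}

Let $\|x\|\in\bigcup_n\,]a_n,b_n[$ and $\alpha=\ph(x)$. Then $x$ belongs to no $M_n$, so $f(x,\cdot)=h-h(x)$ for a single function $h$ from Step 1. As $h$ is norm continuous, the first assertion of (iv) follows once we find $y$ with $\|y\|\le\|x\|$ and $h(y)<h(x)$. Let $z$ attain the infimum that defines $h(x)$, and put $d=\|x-z\|$.

If $d>0$, take $y=\|x\|z/(\|x\|+d)$. Since $\|z\|\le\|x\|+d$, we have $\|y\|\le\|x\|$. By \eqref{ell},
\[
h(y)\le\ell(y)=\ell(z)-\frac{d\,\ell(z)}{\|x\|+d}\le\ell(z)+(\Lambda(\alpha)-1)d=h(x)-d .
\]

Now let $d=0$. If $\alpha\notin\bigcup_n\,]a_n,b_n]$, then $x=\alpha e$, and the assumption on $\|x\|$ forces $\alpha<0$. So $h(0)=0<-\alpha=h(x)$. Otherwise $x=\alpha e+tu_\alpha\in\Pi_n$ for some $n$, with $\|x\|\neq b_n$ and $h(x)=-\alpha+kt$.

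If $\|x\|>b_n$, then $t>0$ and $x\notin O_n$. Hence $\theta=0$ and $k>0$, and $y=\alpha e$ satisfies $h(y)=-\alpha<h(x)$.

If $\|x\|<b_n$, then $x\in\Sigma_n$, so $\theta=1$ and $k=-\kappa_n$. By \eqref{coord} we have $t<2b_n$, hence $\alpha\ge ta_n/(2b_n)$. Lemma \ref{path} therefore gives $\|x\|\ge(1+\delta_n)t$. For $y=\|x\|u_\alpha$ we have $h(y)\le-\kappa_n\|x\|$, and so
\[
h(x)-h(y)\ge\kappa_n(\|x\|-t)-\alpha\ge\Big(\frac{\kappa_n\delta_n}{1+\delta_n}-1\Big)\|x\|>0 .
\]

We turn to the second assertion. If $\alpha>a_1$, replace $y$ by a point of $]x,y]$ close to $x$; this is permitted by convexity, since $f(x,x)=0$. If $\alpha=a_1$, then $h=h_{a_1}$ and $x\notin\R e$, so $d>0$. Therefore
\[
h(x)=\Lambda(a_1)d-\ph(z)>d-\ph(z)\ge-\ph(x)=h(a_1e),
\]
and we take $y=a_1e$.
\end{proof}

We are ready for the characterization.

\begin{definition}
Let $X$ be a reflexive Banach space and let $R,D\subseteq\,]0,\infty[$. The pair $(R,D)$ is \emph{sufficient} for $X$ if \eqref{P} has a solution for every nonempty closed convex $K\subseteq X$ and every $F:K\times K\times K\to Z$ that satisfies (H1)--(H3), $(C_r)$ for all $r\in R$, and $(D_r)$ for all $r\in D$.
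\end{definition}

\begin{theorem}\label{main}
Let $X\ne\{0\}$ be a reflexive Banach space, and let $Z\neq\{0\}$ be a Hausdorff topological vector space ordered by a convex pointed cone with nonempty interior. Let $R,D\subseteq\,]0,\infty[$.
\begin{itemize}
\item[(i)] If $\dim X<\infty$, then $(R,D)$ is sufficient if and only if $R$ is unbounded.
\item[(ii)] If $\dim X=\infty$, then $(R,D)$ is sufficient if and only if $R$ is unbounded and $R\cup D$ contains a half-line.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $R\subseteq\,]0,a[$. Take a unit vector $e$, let $K=\{se:s\ge a\}$, and let $F(se,te,z)=(s-t)c$. All the assumptions hold, those on $R$ vacuously, and there is no solution. So $R$ must be unbounded in both cases. From now on assume that it is.

If $\dim X<\infty$, choose $r\in R$ with $K_0=K\cap B_r\ne\emptyset$. Every point of $K$ of norm less than $r$ lies in $\core_KK_0$. Hence Theorem \ref{finite} applies with $E_0=X$, which proves (i).

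If $R\cup D$ contains a half-line, then Theorem \ref{positive} applies.

Finally, let $\dim X=\infty$ and suppose that $R\cup D$ contains no half-line. Choose $0<a_1<a_2<\cdots$ outside $R\cup D$ with $a_n\to\infty$. Apply Theorem \ref{counter}, with $b_n=a_{n+1}$, in a separable infinite dimensional closed subspace $X_0$ of $X$. Put
\[
K=\{x\in X_0:\ph(x)\ge a_1\},\qquad F(x,y,z)=f(x,y)c .
\]
By Remark \ref{scalar}, (H1)--(H3) hold. All points of $K$ have norm at least $a_1$, so parts (iii) and (iv) of Theorem \ref{counter} give both $(D_r)$ and $(C_r)$ for every $r\notin\{a_1,a_2,\dots\}$. By part (v), problem \eqref{P} has no solution.
\end{proof}

\begin{remark}
By Remark \ref{scalar}, the characterization is unchanged if (H1) is replaced by any of the conditions (a), (b), (c) of \cite[Lemma 3.5]{L}. For $D=\emptyset$ and $\dim X=\infty$ it says that $R$ must contain a half-line. Thus, under the weak diagonal condition, the coercivity hypothesis of \cite[Theorem 4.1]{L} is the weakest one of the form ``$(C_r)$ for all $r\in R$'' that works on every closed convex set.
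\end{remark}

\section{On the dual and the perturbed problems}

Given bifunctions $f_1,f_2:K\times K\to Z$, the perturbed problem of \cite[Section 5]{L} asks for $x_0\in K$ with
\begin{equation}\label{Per}
f_1(x_0,y)+f_2(x_0,y)\notin-\inte C\quad\text{for all }y\in K .
\end{equation}
For $f_2(x,y)=\varepsilon\|x-y\|c$, its solutions are the $\varepsilon$-equilibrium points of $f_1$. Following \cite{L}, we call $f_1$ \emph{$C$-essentially quasimonotone} if $\sum_i\lambda_if_1(x,y_i)\notin-\inte C$ for every convex combination $x=\sum_i\lambda_iy_i$ of points of $K$. Theorem \ref{counter} with a single interval shows that one exceptional diagonal value can destroy the solvability of all these problems.

\begin{corollary}\label{one}
Let $X$ be a separable infinite dimensional reflexive Banach space with its weak topology, let $K=X$, and let $K_0=B_1$. There are $f_1:K\times K\to Z$ and a point $\bar x$ with $\|\bar x\|=\frac12$ such that
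\begin{itemize}
\item[(i)] $F(x,y,z)=f_1(x,y)$ satisfies {\rm(H1)--(H3)} and conditions {\rm(a), (b), (c)} of \cite[Lemma 3.5]{L}, and $f_1$ is $C$-essentially quasimonotone;
\item[(ii)] $f_1(x,x)=0$ for $x\ne\bar x$, and $f_1(\bar x,\bar x)\in\inte C$;
\item[(iii)] for each $x\in K_0\setminus\core_KK_0$ there is $y_0\in\core_KK_0$ with $f_1(x,y_0)\in-\inte C$;
\item[(iv)] neither \eqref{P} nor \eqref{Du} has a solution, and \eqref{Per} has no solution for $f_2(x,y)=\varepsilon\|x-y\|c$ with $0\le\varepsilon<1$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem \ref{counter} to the single interval $]\frac12,2[$, and put $f_1=fc$ and $\bar x=e/2$. Convexity gives $\sum_i\lambda_if(x,y_i)\ge f(x,x)\ge0$ for every convex combination $x=\sum_i\lambda_iy_i$. Together with Remark \ref{scalar}, this proves (i). Since $\core_KK_0$ is the open unit ball, (ii) and (iii) follow from parts (iii) and (iv) of the theorem. By part (v), $f(x,se)+\varepsilon\|x-se\|\to-\infty$ as $s\to\infty$, for each $x$ and each $\varepsilon<1$. This proves (iv).
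\end{proof}

\begin{remark}
The data of Corollary \ref{one}, with $f_2=0$, meet every hypothesis of Theorems 3.9, 4.4 and 5.7 of \cite{L} except the diagonal condition at $\bar x$, where the weak diagonal condition still holds.

The example also has a fixed point interpretation. The map $T(x)=\{y\in X:f(x,y)<0\}$ has nonempty convex values and weakly open fibres, and $T(x)$ meets the open unit ball whenever $\|x\|=1$. Yet $T$ has no fixed point. So in the Fan--Browder theorem \cite{Br} on the weakly compact unit ball of such a space, the requirement that all values meet the ball cannot be restricted to the points of the sphere.
\end{remark}

\end{document}
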